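\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vw}{\mathbf w}
\newcommand{\va}{\mathbf a}
\newcommand{\ii}{\mathrm i}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Recovery of Gaussian Images from Autocorrelations at a Fixed Noise Level: A Sharp Edge Threshold}
\author{Claude}
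\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we determine, for a family of Gaussian image models, when an image can be recovered from its
autocorrelation at a signal-to-noise ratio that does not grow with its size. The $n\times n$ pixels are independent
complex Gaussians. Their variances follow a known profile which behaves near each side like the distance to the power
$\alpha$, and the autocorrelation carries white Gaussian noise of relative level $\sigma$. For $0\le\alpha<1/2$ we give
a randomized algorithm which recovers the image, up to phase and conjugate reversal, with relative mean squared error
at most a constant times a positive power of $\sigma+1/n$. It uses no masks and, for fixed $\sigma$, takes
$O(n^2\log n)$ operations, with a very large constant. For $\alpha\ge1/2$ and any fixed $\sigma>0$, every estimator is
asymptotically uncorrelated with all translates of the image. The same threshold holds for blind deconvolution of two
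such images with additional autocorrelations.
\end{abstract}

\section{Introduction}

Autocorrelation data arise whenever only the intensity of a Fourier transform is recorded, as in coherent diffraction
imaging. In one dimension they admit exponentially many solutions. Cross-correlations with a second signal were proposed
as a remedy in \cite{RDN13,JH16}, and Walk, Jung, Pfander and Hassibi \cite{WJPH17} proved that a semidefinite program
then recovers every coprime pair with nonzero end coefficients. They left stability open, and their simulations with
Gaussian signals and Gaussian noise deteriorate as the signals grow. A dimension-dependent stability bound for real
signals with separated zeros followed in \cite{WH17}. It is also noted in \cite{WJPH17} that the non-trivial ambiguities
disappear for generic images, since bivariate polynomials are generically irreducible \cite{BS79,Hay82}. Direct
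reconstructions from the zero curve go back to \cite{IL87,LFB87}, but come without noise guarantees. Experience shows
that objects with sharp edges are much easier to reconstruct than objects with soft edges \cite{Fie87}, and
\cite{BEGM20} studies this effect through the conditioning of the linearized problem. We know of no published result
that locates the transition.

We ask whether a fixed signal-to-noise ratio suffices for arbitrarily large images. For independent complex Gaussian
pixels with the variance profile of Definition~\ref{def:image}, the answer is decided by the edge exponent $\alpha$. If
$\alpha<1/2$, which includes i.i.d.\ pixels, a single autocorrelation with small fixed noise gives an accurate
reconstruction in nearly linear time (Theorem~\ref{thm:main}). If $\alpha\ge1/2$, no method works at any fixed noise
level, even with all the correlation measurements of \cite{WJPH17} (Theorem~\ref{thm:soft}).

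We first show that the data on a small tile of frequencies determine the Fourier transform there up to a phase and a
conjugation. These local ambiguities then have to be synchronized. On a planar grid this is impossible from noisy
comparisons of neighbours alone \cite{AMMSS18}, in analogy with the Mermin--Wagner theorem \cite{MW66}. A sharp edge,
however, correlates distant frequencies, and long-range couplings are known to restore order in planar spin systems
\cite{KP76}. We exploit them in a multiscale scheme; a scheme of this general kind was used for signs in
\cite{AMMSS18}. We begin with the model and its local ambiguities.

\section{Local Ambiguities of Autocorrelations}

We write $[n]=\{0,\dots,n-1\}$, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_Q$ for the $L^Q$ norm of a
random variable. Constants may depend on $\alpha$.

\begin{definition}[Gaussian Image]\label{def:image}
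Let $\alpha\ge0$. Put $\xi_k=\frac{\pi}{2n}(k-\frac{n-1}2)$ for $k\in[n]$ and $v(\xi)=(1-(4\xi/\pi)^2)^\alpha$ for
$|\xi|<\pi/4$. A \emph{Gaussian image with edge exponent $\alpha$} is an array $\vx\in\C^{n\times n}$ of independent
entries $x_k\sim\mathcal{CN}(0,v(\xi_{k_1})v(\xi_{k_2}))$.
\end{definition}

Let $\overline{\vx^-}$ be the conjugate reversal of $\vx$ in both coordinates. We observe the aperiodic autocorrelation
\begin{align}
 \vy=\vx*\overline{\vx^-}+\sigma n\,\vw,\qquad 0<\sigma\le1,\label{eq:data}
\end{align}
where $\vw$ has i.i.d.\ $\mathcal{CN}(0,1)$ entries. The two terms have energies of order $n^4$ and $\sigma^2n^4$, so the
signal-to-noise ratio is of order $\sigma^{-2}$ for all $n$. We denote by $\dist(\hat\vx,\vx)$ the distance from
$\hat\vx$ to the set of all $e^{\ii\phi}\vx$ and $e^{\ii\phi}\overline{\vx^-}$.

\paragraph{The Frequency Domain}
For $z\in\C^2$ and $t\in\Z^2$ define
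\begin{align*}
 f(z)=\frac1n\sum_{k}x_ke^{\ii(\xi_{k_1}z_1+\xi_{k_2}z_2)},\qquad F(t)=\sqrt2\,(\Re f(t),\Im f(t)).
\end{align*}
Phase and conjugate reversal act on the row vector $F$ as $F\mapsto FR$ with $R\in O(2)$. Pad $\vy$ with independent
noise to size $4n\times4n$, apply a DFT and take the real part. This gives
\begin{align}
 Y(t)=|f(t)|^2+\sigma_0W(t),\label{eq:Y}
\end{align}
where $\sigma_0=\sqrt8\,\sigma$ and $W$ is standard white noise on $[4n]^2$, extended periodically. We may increase
$\sigma_0$ by adding noise. The two components of $F$ are independent and have covariance $D\otimes D$, where
$D(u)=\frac1n\sum_kv(\xi_k)e^{\ii\xi_ku}$. As a matrix on at most $4n$ consecutive integers, $D$ has operator norm at
most $4$.

From now until Section~\ref{sec:soft}, and in the appendices, $0\le\alpha<1/2$. Then, with a constant $c_\alpha>0$,
\begin{align}
 D(u)=c_\alpha u^{-1-\alpha}\Big(\sin\big(\tfrac\pi4u-\tfrac\pi2\alpha\big)+O\big(\tfrac1u+\tfrac un\big)\Big),
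 \qquad 1\le u\le n.\label{eq:D}
\end{align}
For $\alpha=0$ this follows from the formula for the Dirichlet kernel. For $\alpha>0$ the Fourier transform of $v$ is a
multiple of $u^{-\alpha-1/2}J_{\alpha+1/2}(\pi u/4)$, and Poisson summation adds $O(n^{-1-\alpha})$. Summing
$v(\xi_k)\min\{\ell,|\xi_k\pm\pi/4|^{-1}\}^2/n$ over $k$ gives, for every interval $I$ of length $\ell\le n$ and every
$\vartheta$,
\begin{align}
 \E\Big|\sum_{s\in I}\cos(\tfrac\pi4s+\vartheta)F(s,r)\Big|^2\le C\ell^{1-\alpha}.\label{eq:var}
\end{align}

\paragraph{Ambiguities on One Tile}
The next lemma is a local and robust form of irreducibility. It is proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
There is $C_0$ such that the following holds for all large $\ell\le\sqrt n$ and $\sigma_0=\ell^{-C_0}$. Let
$A\subset\Z^2$ be a square of side $\ell$, and let $A^\circ$ consist of its points at distance at least
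$\ell^{1-1/2000}$ from the boundary. Draw $\hat F$ from the conditional law of $F|_A$ given $Y|_A$. With probability at
least $1-\ell^{-1/200}$ there are $R\in O(2)$ and matrices $E(t)$ with
\begin{align*}
 \hat F(t)=F(t)(R+E(t))+O(\ell^{-9}),\qquad t\in A^\circ,
\end{align*}
where $|E|$ and the total variation of $E$ along each row and column are at most $\ell^{-1/10}$.
\end{lemma}

\section{Recovery via Edge Correlations}

From here on, squares are dyadic. Two squares $P,P'$ of side $L\ge8$ are \emph{in line} if they occupy the same rows or
the same columns and the gap between them is at least $L$. We write all formulas for the first case. For a field $G$ of
row vectors define the $2\times2$ matrix
\begin{align}
 T_{PP'}(G)=\frac{2}{c_\alpha D(0)L^3}\sum_{(s,r)\in P,\ (t,r)\in P'}|t-s|^{1+\alpha}
 \sin\big(\tfrac\pi4|t-s|-\tfrac\pi2\alpha\big)\,G(s,r)^TG(t,r).\label{eq:T}
\end{align}
By \eqref{eq:D}, $\E T_{PP'}(F)$ is close to the identity $I$ when $L$ is large and the distance is small compared with
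$n$. For nearby squares its fluctuation is $O(L^{\alpha-1/2})$. Thus $T$ measures the relative rotation of two squares.
Note that $T_{PP'}$ is the average of $T_{BB'}$ over all subsquares $B\subset P$, $B'\subset P'$ of a given size which
are in line.

\subsection{Merging of Tiles}

The \emph{polar factor} of a matrix is a nearest orthogonal matrix. All ties below are broken uniformly at random. Let a
square be divided into $K\times K$ tiles, with $4\mid K$. List the tile columns in the order $2,4,1,3,6,8,5,7,\dots$,
and likewise the tile rows. Two tiles are \emph{linked} if they are neighbours in the reordered grid. Their offset is two
or three tiles, so they are in line.

\begin{definition}[Merging]
Given $G$, let $O_{BB'}$ be the polar factor of $T_{BB'}(G)$ for each link. For each tile column $s$ take the spanning
tree formed by all horizontal links and the vertical links in column $s$. Let $U^s=(U^s_B)$ be orthogonal matrices with
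$U^s_B(U^s_{B'})^T=O_{BB'}$ on this tree. With
\begin{align*}
 \mathsf d(U,V)=\avg_{B,B'}|U_BU_{B'}^T-V_BV_{B'}^T|,
\end{align*}
choose $U=U^s$ so as to minimize $\sum_{s'}\mathsf d(U^s,U^{s'})$. Multiply all $U_B$ on the right by one orthogonal
matrix which makes their mean $\bar U$ symmetric positive semidefinite. The \emph{merged field} equals $GU_B$ on $B$.
\end{definition}

Rotating $G$ by $R_B$ on each tile replaces $O_{BB'}$ by $R_B^TO_{BB'}R_{B'}$. This changes the merged field only by one
common orthogonal matrix.

\begin{lemma}\label{lem:merge}
Let $S$ be the sum of $|O_{BB'}-I|$ over all links. Then
\begin{align}
 \sum_B|U_B-I|\le CKS,\qquad |\bar U-I|\le CS^2,\qquad
 U_B-I=\sum_{\cR\ni B}c_\cR\ \text{ with }\ \sum_\cR|c_\cR|\le CS,\label{eq:merge}
\end{align}
where the $c_\cR$ are matrices and $\cR$ runs through a fixed family of at most $K^3$ sets of tiles.
\end{lemma}

\begin{proof}
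A horizontal link lies on the tree path between two random tiles with probability at most $2/K$, and a vertical link
belongs to only one tree. Hence $\avg_s\mathsf d(U^s,I)\le2S/K$. The choice of $U$ and the triangle inequality give
$\mathsf d(U,I)\le6S/K$, and so $\avg_B|U_B-\bar U|\le6S/K$. Since $I$ is a polar factor of $\bar U$, also
$|\bar U-I|\le6S/K$. This proves the first claim. Across a link of the chosen tree, $U$ jumps by a matrix of norm
$|O_{BB'}-I|$. Summing the jumps from a root gives the third claim, with the whole square and the subtrees of the $K$
trees as sets. Finally $\bar U$ is symmetric, so $2(I-\bar U)=\avg_B(U_B-I)^T(U_B-I)$.
\end{proof}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $0\le\alpha<1/2$. There are $C,c_*>0$ and a randomized algorithm with the following property. If $\vx$ is a Gaussian
image with edge exponent $\alpha$, then from $\alpha$, $\sigma$ and the data \eqref{eq:data} the algorithm computes
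$\hat\vx$ with
\begin{align*}
 \E\dist(\hat\vx,\vx)^2\le C(\sigma+1/n)^{c_*}\,\E|\vx|^2 .
\end{align*}
For fixed $\alpha$ and $\sigma$ it takes $O(n^2\log n)$ operations.
\end{theorem}

\begin{remark}
We count exact real arithmetic, elementary functions and scalar random draws at unit cost. The constant in the running
time is exponential in a power of $1/\sigma$, and $c_*$ is small. We do not claim that the algorithm is practical.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\beta=1/2-\alpha$ and $m=\lceil6/\beta\rceil+1$, and fix an even integer $q\ge8(m+1)/\beta$. Choose
$0<c\le\beta/(4m+4)$ small in terms of $\alpha$ and $q$, and put $\gamma=c/10$. Then choose $\eps>0$ small in terms of
all these constants and $C_0$.

Let $\ell_0$ be the largest power of two with $\ell_0\le\sqrt n$ and $\ell_0^{-C_0}\ge3\sigma$, and set
$\sigma_0=\ell_0^{-C_0}$. We may assume that $\ell_0$ exists and exceeds any given constant, since otherwise $\hat\vx=0$
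will do. Put $\ell_i=K_i\ell_{i-1}$, where $K_i$ is the power of two in $[\ell_{i-1}^\eps,2\ell_{i-1}^\eps)$, up to the
last index $J$ with $4\ell_J\le n^{1-\gamma}$. Let $K_{J+1}$ be the least power of two with $K_{J+1}\ell_J\ge4n$.
Squares of side $\ell_i$ are \emph{tiles of level $i$}.

\emph{The algorithm.} On each tile $A$ of level $0$ draw up to $\lceil\exp(\ell_0^3)\rceil$ independent copies $F'$ of
$F|_A$, and accept each with probability $\exp(-\sum_A(Y-|F'|^2/2)^2/2\sigma_0^2)$. Let $\hat F$ be the first accepted
copy, or zero if there is none. Merge on the levels $1,\dots,J+1$. Return the least-squares fit $\hat\vx$ to the
resulting field on $[4n]^2$. With the FFT, the links of level $i$ cost $O(n^2\log\ell_i)$ operations, and $\log\ell_i$
grows geometrically. The choice of a tree costs $O(K_i^6)$ per tile. This gives the running time.

The acceptance rate is $(2\pi\sigma_0^2)^{\ell_0^2/2}$ times the density of $Y|_A$. Comparison with the volume of
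$[-\ell_0,\ell_0]^A$ shows that it exceeds $\exp(-C\ell_0^2\log\ell_0)$ with probability $1-O(\ell_0^{-2})$. So $\hat F$
is the sample of Lemma~\ref{lem:local}, which has the law of $F|_A$, except that it is replaced by zero with probability
at most $1/\ell_0$.

\emph{A reference run.} For the analysis let $G^{-1}=F+\sigma_0W'$ with fresh white noise $W'$. On $A$ put
$G^0=\hat FO_A$, where $O_A$ is the polar factor of $\sum_A\hat F^TG^{-1}$. Let $G^i$ be obtained by merging $G^{i-1}$ on
each tile of level $i$. With coupled tie-breaking, the algorithm produces $G^{J+1}$ up to one orthogonal matrix. The
joint law of the $G^i$ is invariant under right multiplication by $O(2)$. Hence all $G^i$ have mean zero and all
$\E T_{PP'}(G^i)$ are multiples of $I$.

The average of $F^TF$ over $A$ is $D(0)^2I$ up to a fluctuation $O(1/\ell_0)$. So Lemma~\ref{lem:local} gives a constant
$c_0>0$ such that, with probability $1-\ell_0^{-c_0}$, we have $O_A=R^T+O(\ell_0^{-2c_0})$ and
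\begin{align}
 G^0-F=FE'+O(\ell_0^{-9})\ \text{ on }A^\circ,\label{eq:level0}
\end{align}
where $|E'|$ and its row and column variations are at most $\ell_0^{-c_0}$. We will prove for $0\le j\le J$ that
\begin{align}
 \|O_{PP'}-I\|_q\le\ell_j^{-c}\quad\text{for all linked tiles $P,P'$ of level $j$},\label{eq:H}
\end{align}
where $O_{PP'}$ is computed from $G^j$. Put $\ell_{-1}=\delta_{-1}=1$, $\delta_0=\ell_0^{-2c}$ and
$\delta_i=K_i^2\ell_{i-1}^{-c}$ for $i\ge1$. For small $\eps$ we have $\delta_i\le\ell_i^{-c/2}$ for $i\le J$ and
$\delta_{J+1}\le n^{-c/2}$. Granting \eqref{eq:H}, Lemma~\ref{lem:merge} gives
$\|G^i(t)-G^{i-1}(t)\|_2\le C\delta_i$ for $i\ge1$. By \eqref{eq:level0} and H\"older's inequality,
$\avg_t\E|G^0-F|^2\le\delta_0^2$ if $c$ is small. Thus $\avg_t\E|G^{J+1}-F|^2\le C\ell_0^{-c}$, and Parseval's identity
gives the theorem.

To prove \eqref{eq:H}, write $\Delta_iT=T(G^i)-T(G^{i-1})$ and $\Delta_{-1}T=T(G^{-1})$. In a box of side $w$, the
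notation $X\lesssim Z$ means that for each $\eps'>0$ we have $X\le w^{\eps'}Z$ once $w$ is large, uniformly in $n$,
$\ell_0$ and the levels. The following estimates are proved in Appendix~\ref{app:dec}.

\begin{lemma}\label{lem:dec}
Suppose \eqref{eq:H} holds on all levels below $i$. Let $P,P'$ be squares in line, of side
$L\ge\max\{\ell_i,\ell_0\}$, in a box of side $w=dL\le n^{1-\gamma}$, where $d$ is a power of two. Let $Q\ge2$ be fixed.
\begin{enumerate}[(i)]
\item $\|\Delta_iT_{PP'}-\E\Delta_iT_{PP'}\|_q\lesssim d^2(\ell_i/L)^\beta\delta_i$ and
 $|\E\Delta_iT_{PP'}|\lesssim d^2\delta_i$.
\item Let $i\ge0$, let $B\subset P$ be a tile of level $i$, and let $\cR$ be a set of tiles of $P'$ in line with $B$.
 Then $\|\sum_{B'\in\cR}T_{BB'}(G^i)\|_Q\lesssim(w/\ell_i)^{3/2+\alpha}$.
\item If $u_1,u_2,\ldots\in[0,3]$ are functions of the matrices $O_{BB'}$ of distinct links of one level in the box,
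 then $\|\sum u_k\|_Q\lesssim\sum\|u_k\|_2+(\sum\|u_k\|_Q^Q)^{1/Q}+w^{-1}$.
\end{enumerate}
\end{lemma}

Assume \eqref{eq:H} on the levels below $j$. Let $P,P'$ be linked tiles of level $j$ and put $\ell=\ell_j$.

\emph{Step 1: the means.} There are numbers $\kappa_i$, with $\kappa_{-1}=1$, and a constant $C_1\ge1$ depending only on
$C_0$, such that squares in line of side $L\ge\max\{\ell_i,\ell_0\}$ in a box of side $n^{1-\gamma}$ satisfy
\begin{align}
 |\E T(G^i)-\kappa_iI|\le C\ell_i^{C_1}L^{-\gamma}.\label{eq:far}
\end{align}
For $i=-1$ this follows from \eqref{eq:D}. For $i\ge0$ take tiles $B$ and $B'=B+(u,0)$ of level $i$ in line. Given $F$,
the restrictions of $G^i$ to them are independent, with means $\Phi(F|_B)$ and $\Phi(F|_{B'})$ for one function $\Phi$.
Differentiating the Gaussian likelihood of $(Y,G^{-1})$ shows that the first two derivatives of $\Phi$ have $L^2$ norm at
most $\ell_i^C$. By \eqref{eq:D}, the cross-covariance of the two tiles is
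$\Sigma=u^{-1-\alpha}(\Sigma^0+O(\ell_iu^{-\gamma}))$ entrywise. Here $\Sigma^0$ does not depend on $u$, because
$8\mid u$. Gaussian interpolation between the cross-covariances $0$ and $\Sigma$, expanded to second order, gives
\begin{align*}
 \E\,\Phi(F|_B)\otimes\Phi(F|_{B'})=\sum_{a,b}\Sigma_{ab}\,\E\partial_a\Phi\otimes\E\partial_b\Phi
 +O(\ell_i^Cu^{-2-2\alpha}).
\end{align*}
The weights in \eqref{eq:T}, divided by $u^{1+\alpha}$, are independent of $u$ up to $O(\ell_i/u)$. Averaging over
$B,B'$, where $u\ge L$, proves \eqref{eq:far}.

Let $L_i$ be the least power of two not below $\ell_i^{2C_1/\gamma}$. If $i\ge0$ and $L_i\le\ell$, then \eqref{eq:far}
and Lemma~\ref{lem:dec}(i), used at side $L_i$ with $d=4$, give $|\kappa_i-\kappa_{i-1}|\le\ell_i^{-c/4}$. So all these
$\kappa_i$ lie in $[3/4,5/4]$. For $0\le i\le j$ let $i_*\ge-1$ be the largest index with $L_{i_*}\le\ell_i$, and put
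$\bar\kappa_i=\kappa_{i_*}$. Apply \eqref{eq:far} to $G^{i_*}$ and Lemma~\ref{lem:dec}(i) to the levels above $i_*$. For
tiles of level $i$ in line, in a box of side $d\ell_i\le4\ell$, we obtain
\begin{align}
 |\E T_{BB'}(G^i)-\bar\kappa_iI|\lesssim d^2\ell_i^{-c'},\qquad c'=c\gamma/(4C_1).\label{eq:mean}
\end{align}
The exponent $c'$ does not depend on $\eps$. In particular, $\E T_{PP'}(G^j)=\kappa I$ with $\kappa\ge1/2$.

\emph{Step 2: old levels.} By Lemma~\ref{lem:dec}(i), the centred $\Delta_iT_{PP'}$ has $L^q$ norm
$\lesssim\ell^{-2c}$ for $i=-1,0$. For $1\le i\le j-m$ we have $\ell/\ell_i\ge K_i^{m-1}K_j$, and the norm is
\begin{align*}
 \lesssim\ell^{-c}K_i^{2+c}(\ell_i/\ell)^{\beta-c}\le\ell^{-c}K_j^{-\beta/2}.
\end{align*}

\emph{Step 3: recent levels.} Let $i\ge1$ and $j-m<i\le j$. Put $K=K_i$, $N=\ell/\ell_{i-1}$ and $\eta=\ell_{i-1}^{-c}$.
For small $\eps$ we have $\ell^{\eps/2}\le K\le N\le K^{m+1}$. Let $S$ be the sum of $|O_{BB'}-I|$ over the at most
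$4N^2$ links used to form $G^i$ on $P\cup P'$. With $T_{BB'}=T_{BB'}(G^{i-1})$,
\begin{align*}
 \Delta_iT_{PP'}=N^{-3}\sum_{B,B'}(U_B^TT_{BB'}U_{B'}-T_{BB'}),
\end{align*}
where $B\subset P$ and $B'\subset P'$ are tiles of level $i-1$ in line. We bound this in two ways.

First write the summand as $(U_B-I)^TT_{BB'}U_{B'}+T_{BB'}(U_{B'}-I)$. Expand $U_{B'}$ by \eqref{eq:merge} and use
Lemma~\ref{lem:dec}(ii),(iii). All the sums $\sum_{B'}T_{BB'}U_{B'}$ and $\sum_BT_{BB'}$ are then bounded by
$MN^{3/2+\alpha}$, where $\|M\|_Q\lesssim1$ for every $Q$. The first bound in \eqref{eq:merge} gives
\begin{align}
 |\Delta_iT_{PP'}|\le CMN^{-1-\beta}KS\le CMK^{-\beta}S.\label{eq:lin}
\end{align}
Second, by \eqref{eq:merge} the average of $U_B^TU_{B'}$ is $I+O(S^2)$. Hence
\begin{align}
 |\Delta_iT_{PP'}|\le CS(S+V),\qquad V=N^{-3}\sum_{B,B'}|T_{BB'}-\bar\kappa_{i-1}I|.\label{eq:quad}
\end{align}
By \eqref{eq:H}, \eqref{eq:mean} and Lemma~\ref{lem:dec}(i), $\E(S+V)\le\ell^{-c'/2}$ for small $\eps$.

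Split $S=S'+S''$, where $S'$ collects the terms not exceeding $K\eta$. Then $S'\le4N^2K\eta$. Each term of $S''$ has
$L^2$ norm at most $\eta K^{1-q/2}$, so Lemma~\ref{lem:dec}(iii) gives
$\|S''\|_q\lesssim N^{2/q}\eta\le K^{\beta/4}\eta$. Outside an event of superpolynomially small probability, $M$ is
below any fixed power of $\ell$. Combining \eqref{eq:lin} and \eqref{eq:quad} therefore gives
\begin{align*}
 \|\Delta_iT_{PP'}\|_q\lesssim N^2K\eta\,\|\min\{1,S+V\}\|_q+K^{-3\beta/4}\eta
 \lesssim K^{-3\beta/4}\eta\le K^{-\beta/2}\ell^{-c}.
\end{align*}
Here we used $N^2K^2\le\ell^{c'/2q}$, which holds for small $\eps$, and $\eta=N^c\ell^{-c}$.

There are $O(\log\log\ell)$ levels, and on each we have gained a fixed power of $\ell$ over $\ell^{-c}$. So
$\|T_{PP'}(G^j)-\kappa I\|_q\le\ell^{-c}/4$ when $\ell_0$ is large. Since $|O_{PP'}-I|\le2|T_{PP'}(G^j)/\kappa-I|$, this
proves \eqref{eq:H}.
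\end{proof}

Now let $\vx_1,\vx_2$ be independent Gaussian images with edge exponent $\alpha$. The two-dimensional version of the
noisy measurements in \cite{WJPH17} is
\begin{align}
 \vy_{ab}=\vx_a*\overline{\vx_b^-}+\sigma n\,\vw_{ab},\qquad ab\in\{11,22,12\},\label{eq:three}
\end{align}
with independent noise arrays as in \eqref{eq:data}. This is blind deconvolution of $\vx_1$ and $\overline{\vx_2^-}$ with
additional autocorrelations. In the frequency domain it reads $Y_{ab}=f_a\overline{f_b}+4\sigma W_{ab}$ with complex white
noise.

\begin{corollary}
For $0\le\alpha<1/2$ the pair $(\vx_1,\vx_2)$ can be recovered from \eqref{eq:three} up to one global phase, with an
error bound and running time of the form given in Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The merged fields $\hat f_a$ computed from $\vy_{aa}$ have bounded fourth moments and are close in mean square to
$e^{\ii\phi_a}f_a$ or its conjugate. For each of the four choices of conjugations compute
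$\avg_tY_{12}\overline{\hat f_1}\hat f_2$. By H\"older's inequality, replacing the estimates by the exact fields changes
this by $O((\sigma+1/n)^{c_*/2})$ in $L^1$. For the exact fields, apart from the phase factor, the average has variance
$O(n^{-2})$ by the Gaussian Poincar\'e inequality. Its mean is $D(0)^4$ for the correct choice and zero for the others.
Select the choice of largest modulus and correct the relative phase by its argument.
\end{proof}

\section{Soft Edges and Loss of Robustness}\label{sec:soft}

We now show that the condition $\alpha<1/2$ is necessary. Let $\mathsf S^k$ be the cyclic shift by $k$ of arrays
zero-padded to size $4n\times4n$.

\begin{theorem}\label{thm:soft}
Let $\vx_1,\vx_2$ be independent Gaussian images with edge exponent $\alpha\ge1/2$, and let $0<\sigma\le1$ and $n\ge3$.
Every estimator $\hat\vx$ of unit norm based on \eqref{eq:three} satisfies
\begin{align*}
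 \E\max_k\frac{|\langle\mathsf S^k\vx_1,\hat\vx\rangle|}{n}\le C(\sigma^4\log\log n)^{-1/16}.
\end{align*}
\end{theorem}

\begin{remark}
Here $\E|\vx_1|^2$ is of order $n^2$, and the bound applies to $\overline{\hat\vx^-}$ as well. For fixed $\sigma$ the best
relative mean squared error therefore tends to $1$, even if translations count as trivial ambiguities. The same holds for
the smaller data set \eqref{eq:data}. The proof is a Mermin--Wagner argument \cite{MW66}.
\end{remark}

\begin{proof}
Let $\vx'$ be a posterior sample of $\vx_1$ and $g$ its transform. Put $Y'=f_1+W'$ with fresh complex white noise, and
$s=Y'\bar g$ on $[4n]^2$. Normalize its Fourier coefficients by $\sum_j|\hat s_j|^2=\avg|s|^2=:P$. All moments of $P$
are bounded.

For a real function $\phi$ replace both $f_a$ by $e^{\ii\theta\phi}f_a$. The data keep their law, and $s$ becomes
$e^{\ii\theta\phi}s$ in law. At $\theta=0$ the derivative $\dot\Sigma(t,t')$ of the real covariance of $(f_1,f_2)$ is at
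most $C|\phi(t)-\phi(t')|\,|(D\otimes D)(t-t')|$ in norm. Let $\psi_t$ be the gradient of the log-likelihood of
$(Y_{ab}(t),Y'(t))$ with respect to the field values at $t$. Given the fields, the $\psi_t$ are independent and centred,
with second moments at most $C\sigma^{-2}(1+|f_1(t)|^2+|f_2(t)|^2)$. Gaussian interpolation and Cauchy--Schwarz give,
for every polynomial $\Phi$,
\begin{align}
 \Big|\frac d{d\theta}\E\Phi(e^{\ii\theta\phi}s)\Big|_{\theta=0}
 =\frac12\Big|\E\,\Phi(s)\sum_{t\ne t'}\psi_t^T\dot\Sigma(t,t')\psi_{t'}\Big|
 \le C\sigma^{-2}|\dot\Sigma|\,\|\Phi(s)\|_2.\label{eq:ward}
\end{align}
Take for $\phi$ the cosine or the sine of $2\pi\langle k,t\rangle/4n$, where $1\le|k|\le n$. Let $\mathbf v$ be the array
of pixel variances. Since $\alpha\ge1/2$, at distance $\varrho$ from the endpoints we have $v\le C\varrho^{1/2}$ and
$|v'|\le C\varrho^{-1/2}$. By Parseval,
\begin{align*}
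 |\dot\Sigma|^2\le C|\mathsf S^k\mathbf v-\mathbf v|^2\le Ce_k,\qquad e_k=|k|^2\log(2n/|k|).
\end{align*}
Choose $\Phi=\Im\sum_j\widehat{(\phi s)}_j\,\overline{\hat s_j}\,|\hat s_j|^2$ and put
$B_\phi=\sum_j|\widehat{(\phi s)}_j|^2|\hat s_j|^2$. Then $|\Phi|\le B_\phi^{1/2}P$, and the derivative of
$\Phi(e^{\ii\theta\phi}s)$ at $0$ is
\begin{align*}
 \Re\sum_j\widehat{(\phi^2s)}_j\,\overline{\hat s_j}\,|\hat s_j|^2+O(B_\phi).
\end{align*}
Add \eqref{eq:ward} for the cosine and the sine. With $b_k=\E(B_{\cos}+B_{\sin})(1+P^2)$ we get
\begin{align*}
 \E\sum_j|\hat s_j|^4\le Cb_k+C\sigma^{-2}\sqrt{b_ke_k}.
\end{align*}
We have $\sum_kb_k\le\E P^2(1+P^2)\le C$, while $\sum_k1/e_k\ge C^{-1}\log\log n$. So some $k$ has
$b_ke_k\le C/\log\log n$. The noise $W'$ contributes $O(\sqrt{\log n}/n)$ to $\E\max_j|\hat s_j|$, and therefore
\begin{align*}
 \E\max_k|\langle\mathsf S^k\vx_1,\vx'\rangle|\le Cn^2(\sigma^4\log\log n)^{-1/8}.
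\end{align*}
Finally let $\mathbf u$ and $\mathbf u'$ be the shifted and phase-rotated copies of $\vx_1$ and $\vx'$ best aligned with
$\hat\vx$. They are i.i.d.\ given the data and $\hat\vx$. Hence
$(\E\langle\mathbf u,\hat\vx\rangle)^2\le\E\langle\mathbf u,\mathbf u'\rangle$, and the claim follows.
\end{proof}

\section{Conclusion}
For the Gaussian images of Definition~\ref{def:image}, recovery from autocorrelations at a small noise level independent
of the size is possible exactly when $\alpha<1/2$. Below the threshold one autocorrelation suffices. At and above it, a
second image and the cross-correlation do not help. We have not treated real or non-Gaussian images or other supports,
and the optimal dependence on $\sigma$ remains open.

\appendices

\section{Proof of Lemma \ref{lem:local}}\label{app:local}

Put $\theta=10^{-3}$, $h=\ell^{1-\theta}$, $b=\ell^{1-2\theta}$ and $\tau=\sigma_0^{1/4}$. Extend $\hat F$ to a posterior
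sample of the whole image, with transform $g$. Then $(g,Y|_A)$ has the law of $(f,Y|_A)$. Write
$g^*(z)=\overline{g(\bar z)}$, which also has the law of $f$. Move a point of $A^\circ$ to the origin, and let
\begin{align*}
 \Omega_r=\{|z_1|,|z_2|\le r\},\qquad\varphi(z)=\tfrac\pi4(|\Im z_1|+|\Im z_2|).
\end{align*}
Exponents $C$ below depend neither on $C_0$ nor on an integer $N$ to be chosen later.

\subsection{Typical Events}
The following statements hold together with probability $1-O(b^{-1/100})$.
\begin{enumerate}[(E1)]
\item The derivatives of $f$ and $g$ of order at most $3$ are bounded by $\ell e^\varphi$ on $\Omega_{2h}$.
\item Both $|f|+|\partial_1f|+|\partial_2f|$ and $|f|+|\partial_1f|+|\partial_1^2f|$ are at least
 $\ell^{-C}e^\varphi$ on $\Omega_h$.
\item $|ff^*-gg^*|\le\tau^2e^{2\varphi}$ on $\Omega_h$.
\item The set $\cE=\{z\in\Omega_h:|g|,|g^*|\le2\tau e^\varphi\}$ is covered by $\ell^C$ balls of radius $\tau$.
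\item The mean of $(|g|+|g^*|)/|f|$ over $\Omega_{7b}$ is at most $b^{1/100}$.
\item For $p\in\{f,g,g^*\}$ and $|z_1|\le3b$, the mean of $|p(z_1,r)|^2$ over any $\lceil\sqrt b\rceil$ consecutive
 integers $r\in[-3b,3b]$ is $(1+O(b^{-1/5}))\E|f(z_1,0)|^2$. The same holds with the variables exchanged. The mean of
 $F^TF$ over $[-b,b]^2$ is $D(0)^2I+O(b^{-1/5})$.
\end{enumerate}

(E1) follows from Gaussian moments and Cauchy's estimates. For (E2), keep only the frequencies whose coordinates are
between $1/\ell$ and $2/\ell$ away from those of the corner at which $|e^{\ii\langle\xi,z\rangle}|=e^\varphi$. They show
that each of the two Gaussian vectors in $\C^3$, divided by $e^\varphi$, has covariance at least $\ell^{-C}I$. So it has
norm below $\rho$ with probability at most $\ell^C\rho^6$. A net of mesh $\rho/\ell^2$ has $\ell^C\rho^{-4}$ points, and a
union bound together with (E1) gives (E2).

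The function $\Delta=ff^*-gg^*$ has frequencies in $[-\pi/2,\pi/2]^2$. Hence
$\Delta(z)=\sum_{t\in\Z^2}\Delta(t)k(z_1-t_1)k(z_2-t_2)$, where $k$ is the inverse Fourier transform of a smooth function
which equals $1$ on $[-\pi/2,\pi/2]$ and falls to $0$ within distance $1/h$. For $|z_1|\le h$ and every $M$, integration
by parts gives
\begin{align*}
 |k(z_1-t_1)|\le C_Me^{\pi|\Im z_1|/2}(1+|t_1|/h)^{-M}.
\end{align*}
Now $\E|\Delta(t)|$ is at most $2\sigma_0$ on $A$ and is bounded elsewhere. Taking $M$ large gives
$\E\sup_{\Omega_h}|\Delta|e^{-2\varphi}=O(\ell^2\sigma_0)$, and (E3) follows for $C_0\ge7$.

For (E4) let $y=\Im z$. Both $g(z)$ and $g(\bar z)$ have a variance $V(y)\ge\ell^{-C}e^{2\varphi}$, and their covariance
is $V(0)$. Moreover $V(y)\ge V(0)(1+|y|^2/C)$, because $v$ is even. So both are below $C\ell\tau e^\varphi$ with
probability at most $\ell^C\tau^2\min\{1,\tau^2/\min(1,|y|)^2\}$. Over a lattice of mesh $\tau$ in $\Omega_{h+1}$ this
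sums to at most $\ell^C\log(1/\tau)$. Markov's inequality and (E1) give (E4). Next, (E5) follows from
$\E|g/f|\le\|g\|_3\|1/f\|_{3/2}\le C$. Finally, the means in (E6) are Gaussian quadratic forms with relative standard
deviation $O(b^{-1/4})$. They have exponential tails, so a net in $z_1$ and (E1) give (E6).

\subsection{The Zero Curve Is Not Split}
Let $Z=\{f=0\}\cap\Omega_h$. We claim that one function $p\in\{g,g^*\}$ satisfies
\begin{align}
 |p|\le\ell^C\tau^{1/5}e^\varphi\quad\text{on }Z\cap\Omega_{7b}.\label{eq:small}
\end{align}
By (E1) and (E2), $Z$ is a Lipschitz graph in balls of radius $\ell^{-C}$. Its area in a ball of radius $\rho$ is thus at
most $\ell^C\rho^2$. The form $\omega=dz_2/\partial_1f=-dz_1/\partial_2f$ is holomorphic on $Z$, and
$|\omega|\le\ell^Ce^{-\varphi}$. Define the \emph{colour} $\kappa=\min\{1,(|g^*|e^{-\varphi}/\tau-1)_+\}$. By (E3) it is
locally constant on $Z\setminus\cE$, with values $0$ and $1$. There we have $|g|\le\tau e^\varphi$ if $\kappa=1$, and
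$|g^*|\le\tau e^\varphi$ if $\kappa=0$.

By (E2), only finitely many points of $Z$ have $\partial_1f=0$. Cover their second coordinates, and the
$\tau^{1/2}$-neighbourhood of the second coordinates of $\cE$, by disjoint closed discs of total radius
$\ell^C\tau^{1/2}$. Call the remaining points of $\{|\eta|<8b\}$ \emph{good}. They form a connected set.

For large $\ell$, each $f(\cdot,\eta)$ has at least $2N$ zeros in $|z_1|<8b$. Otherwise divide them out, take the
logarithm of the modulus and subtract $\frac\pi4|\Im\eta|$. This gives a harmonic function $u$ on that disc. By (E1) and
the maximum principle, $u\le\frac\pi4|\Im z_1|+C_N\log\ell$. By (E2) and Cauchy's estimates,
$u\ge\frac\pi4|\Im z_1|-C_N\log\ell$ somewhere in every unit disc. If this happened for arbitrarily large $\ell$,
Harnack's principle would give a subsequence of $u(b\,\cdot)/b$ converging locally uniformly to $\frac\pi4|\Im z_1|$.
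That function is not harmonic.

Next we show that for good $\eta$ all these zeros have the same colour, by a localized residue theorem. If not, there are
a zero $\zeta_0$ of one colour and zeros $\zeta_1,\dots,\zeta_N$ of the other. Replacing $\kappa$ by $1-\kappa$ if
necessary, assume $\kappa(\zeta_0,\eta)=1$. Assume also $\Im\eta\ge0$; the other case is symmetric. Put
\begin{align*}
 a(z_1)=\frac{f(z_1,\eta)}{z_1-\zeta_0}\prod_{k=1}^N\frac{\zeta_0-\zeta_k}{z_1-\zeta_k},\qquad
 r(z_2)=e^{-\ii\pi(z_2-\eta)/4}\,\frac{\psi(z_2/8b)}{\psi(\eta/8b)},\qquad
 \psi(u)=\Big(\frac{e^{\ii u}-1}u\Big)^{2N/\theta}.
\end{align*}
Then $|a|\le C_N\ell^{N+1}e^{\varphi(z_1,\eta)}$ and
$|r|\le C_N(1+|z_2|/b)^{-2N/\theta}e^{\pi(|\Im z_2|-\Im\eta)/4}$. On $Z$ the form $\Theta=ar\omega/(z_2-\eta)$ has only
simple poles, at the points $(\zeta_k,\eta)$, and its residue is $1$ for $k=0$. Let $\chi$ be a cutoff which equals $1$ on
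$\Omega_{h/2}$ and is supported inside $\Omega_h$. Stokes' theorem gives
\begin{align}
 2\pi=\Big|\int_Zd(\chi\kappa)\wedge\Theta\Big|\le C_N\ell^C\big(\ell^{-\theta N}+\ell^N\tau^{1/2}\big).\label{eq:stokes}
\end{align}
The first term bounds the contribution of $d\chi$. Where $|z_2|\ge h/2$ we use the decay of $r$. Where $|z_1|\ge h/2$ the
product in $a$ is $O((b/h)^N)$, and $|f(z_1,\eta)/(z_2-\eta)|\le C\ell e^{\varphi(z_1,\eta)}$ because $f(z_1,z_2)=0$. The
second term bounds the contribution of $d\kappa$. This form has size $O(\ell/\tau)$ and is supported on $Z\cap\cE$, which
has area at most $\ell^C\tau^2$ and on which $|z_2-\eta|\ge\tau^{1/2}$. If first $N$ and then $C_0$ are chosen large,
\eqref{eq:stokes} is false.

The common colour is locally constant in $\eta$, hence constant on the good set. So one $p\in\{g,g^*\}$ is at most
$\tau e^\varphi$ at all the zeros considered. For any $z\in Z\cap\Omega_{7b}$ choose a good $\eta$ within
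$\ell^C\tau^{1/2}$ of $z_2$. Then $|f(z_1,\eta)|\le\ell^C\tau^{1/2}e^\varphi$. If $f(\cdot,\eta)$ had no zero within
$\tau^{1/5}$ of $z_1$, the Borel--Carath\'eodory inequality for $\log f$ would give
$|\partial_1f|+|\partial_1^2f|\le\ell^C\tau^{1/10}\log^2(1/\tau)e^\varphi$ at $(z_1,\eta)$, contrary to (E2). So there is
such a zero, and (E1) gives \eqref{eq:small}.

\subsection{Division and Patching}
The quotient $u=p/f$ is locally integrable, and $\bar\partial u$ is a measure on $Z$ with density at most
$C|p|/|\nabla f|$. By \eqref{eq:small} its mass in $\Omega_{7b}$ is at most $\ell^C\tau^{1/5}$. Let
$H=u*(\rho\otimes\rho)$, where $\rho$ is a radial mollifier on $\C$ of radius $b$. The Cauchy transform of $\delta-\rho$
is supported in $|z|\le b$ and has $L^1$ norm $O(b)$. Hence $u-H$ has $L^1$ norm at most $\ell^C\tau^{1/5}$ on
$\Omega_{5b}$. The same bound holds there pointwise for $\bar\partial H$ and its gradient. By (E5),
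$|H|+b|\nabla H|\le Cb^{1/100}$. The function $(p-Hf)e^{-\varphi}$ is therefore $\ell^C$-Lipschitz with $L^1$ norm at
most $\ell^C\tau^{1/5}$. For large $C_0$ we conclude
\begin{align*}
 |p-Hf|\le\ell^{-10}e^\varphi\quad\text{on }\Omega_{4b}.
\end{align*}
Along the segments in (E6), $H$ changes by $O(b^{-0.49})$, and $\E|f(z_1,0)|^2\ge\ell^{-2}e^{2\varphi}$. So (E6) gives
$|H(z_1,t)|=1+O(b^{-1/5})$ for $|z_1|\le3b$ and real $|t|\le2b$. After subtracting a Cauchy transform of $C^1$ norm at
most $\ell^{-9}$, the function $H(\cdot,t)$ is holomorphic. Borel--Carath\'eodory for its logarithm bounds its derivative
by $Cb^{-6/5}$ for $|z_1|\le2b$. The same holds in the other variable.

Thus $\hat F=F\tilde R(t)+O(\ell^{-9})$ on $[-2b,2b]^2$, where $\tilde R(t)$ is within $O(b^{-1/5})$ of a constant
orthogonal matrix and has gradient $O(b^{-6/5})$. Apply this at the points of a grid of spacing $\lfloor b\rfloor$ in
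$A^\circ$. It succeeds at all of them with probability $1-O(\ell^{4\theta}b^{-1/100})\ge1-\ell^{-1/200}$. By the last
part of (E6), the matrices at neighbouring grid points differ by $O(b^{-1/5})$. For each $t$ use the nearest grid point.
All deviations and variations are then $O(\ell^{2\theta}b^{-1/5})\le\ell^{-1/10}$. \hfill$\square$

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

For $i=-1$, part (i) follows from \eqref{eq:D} and the moment bounds for a Gaussian quadratic form. Its coefficient
matrix has Frobenius norm $O(d^{1+\alpha}L^{-\beta})$, and the covariance is bounded. From now on $i\ge0$. We write
$\Lambda$ for varying factors of the form $C\log^Cw$, and call a quantity \emph{negligible} if it is $O(w^{-M})$ for
every $M$. A variable is \emph{local} to a union of tiles if it depends only on $(Y,G^{-1})$ there and on the random
choices made for those tiles.

\subsection{Finite-Range Decomposition}
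We use a decomposition of the covariance in the spirit of \cite{BGM04}. On an interval of $w$ integers there are
covariance matrices $D_\lambda$, $\lambda=1,2,4,\dots,w$, whose sum $\tilde D$ differs negligibly from $D$, such that
$D_\lambda(s,t)=0$ for $|s-t|\ge\lambda$ and
\begin{align}
 D_{>\lambda}\preceq\Lambda(\ell/\lambda)^{1+\alpha}D_{>\ell}\quad\text{on intervals of length }4\ell,
 \text{ for dyadic }\ell\le\lambda.\label{eq:comp}
\end{align}
Here $D_{>\lambda}=\sum_{\lambda'>\lambda}D_{\lambda'}$. To construct them, let $\nu=\log^6w$ and
$\varrho=1-(4\xi/\pi)^2$. Take a nonincreasing cutoff $\psi$ of Gevrey class $2$ which is $1$ on $[0,1]$ and $0$ on
$[2,\infty)$. Put $v_{>\lambda}=v\,\psi(\lambda\varrho/\nu)$ for $\lambda<w$ and $v_{>w}=0$. For $\lambda<w$ the profile
$v_{>\lambda/2}-v_{>\lambda}$ is Gevrey smooth at scale $\nu/\lambda$. By Poisson summation, its covariance is
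$O(e^{-\sqrt\nu/C})$ at distances between $\lambda$ and $w$. Set these entries to zero, and for every $\lambda$ add
$\lambda^{-2}e^{-\log^2w}I$. This defines $D_\lambda$.

For \eqref{eq:comp} let $2\ell\le\lambda<w$, and let $h$ be a unit vector supported on a centred interval of length
$4\ell$. On each component of $\{0\le\varrho\le\nu/\ell\}$ we have $v_{>\ell}=v$, and $\hat h$ is within $e^{-\nu}$ of a
polynomial of degree $O(\nu)$. By Markov's inequality for derivatives, this polynomial exceeds half its maximum modulus on
a subinterval of length $1/(\Lambda\ell)$. Since $w\le n^{1-\gamma}$, the measure $\frac1n\sum_kv(\xi_k)\delta_{\xi_k}$
gives that subinterval mass at least $\ell^{-1-\alpha}/\Lambda$. On the other hand, $v_{>\lambda}$ is supported in these
components and has mass at most $\Lambda\lambda^{-1-\alpha}$. This proves \eqref{eq:comp}, since the added multiples of
$I$ absorb all errors.

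On the box we replace the covariance of $F$ by $\tilde D\otimes\tilde D$. As $\sigma_0\ge w^{-C_0}$, the law of
$(Y,G^{-1})$ changes negligibly in total variation. In both models all our variables have $L^Q$ norms $O(w^C)$, because
$|G^i|=|\hat F|$ is bounded by the largest of $\lceil\exp(\ell_0^3)\rceil$ Gaussian proposals. So we may work in the new
model and discard events of negligible probability.

Write $F=\sum F_\lambda$ with independent fields of covariance $D_\lambda\otimes\tilde D$. Let $\E_\lambda$ be the
expectation given $\cF_\lambda=\sigma(F_{\lambda'}:\lambda'>\lambda)$. Given $\cF_\lambda$, variables local to sets at
mutual horizontal distance at least $\lambda$ are independent. Let $u$ be a random vector local to $4\ell$ consecutive
columns, and put $\rho^2=\min\{1,\Lambda(\ell/\lambda)^{1+\alpha}\}$. By \eqref{eq:comp}, the map
$\E_\ell u\mapsto\E_\lambda u$ factors through the Ornstein--Uhlenbeck operator with correlation $\rho$. That operator is
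a contraction from $L^2$ to $L^Q$ if $\rho^2(Q-1)\le1$ \cite{Nel73}, and has norm $\rho$ on centred $L^2$ functions. Hence
\begin{align}
 \|\E_\lambda u\|_Q\le\|u\|_2\ \text{ if }\rho^2Q\le1,\qquad
 \|\E_\lambda u\|_Q\le\sqrt Q\,\rho\,\|\E_\ell u\|_Q\ \text{ if }\E u=0.\label{eq:hyper}
\end{align}

Let $u_1,\dots,u_N$ be centred and local to consecutive slabs of $\ell$ columns. For fixed $Q$,
\begin{align}
 \Big\|\sum u_k\Big\|_Q\le\Lambda\sqrt N\max\|u_k\|_Q,\qquad
 \Big\|\sum\E_\ell u_k\Big\|_Q\le\Lambda\sqrt N\max\|\E_\ell u_k\|_Q.\label{eq:sum}
\end{align}
Indeed, write $u=(u-\E_\ell u)+\sum_{\lambda>\ell}(\E_{\lambda/2}u-\E_\lambda u)$. Given $\cF_\lambda$, the terms at scale
$\lambda$ fall into $O(\lambda/\ell)$ classes of independent centred variables. The Marcinkiewicz--Zygmund inequality
costs a factor $C\sqrt{N\lambda/\ell}$, and \eqref{eq:hyper} gains $\Lambda\sqrt{\ell/\lambda}$. By symmetry these
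statements also hold for rows, and then the horizontal factor of the covariance may be arbitrary.

To prove (iii), consider first the links starting in one tile row. Let $\ell$ be the tile side, and choose
$\lambda\le\Lambda\ell$ with $\rho^2Q\le1$ or $\lambda=w$. Given $\cF_\lambda$, the $u_k$ fall into $\Lambda$ classes of
independent variables. For independent nonnegative variables, Rosenthal's inequality \cite{JSZ85} states
$\|\sum u_k\|_Q\le CQ(\sum\E u_k+(\sum\E u_k^Q)^{1/Q})$. Apply it conditionally and use \eqref{eq:hyper}. This gives
\begin{align*}
 \Big\|\sum u_k\Big\|_Q\le\Lambda\Big(\sum\|u_k\|_2+\big(\sum\|u_k\|_Q^Q\big)^{1/Q}\Big),\qquad 2\le Q\le\log^2w.
\end{align*}
Applying the same bound vertically to the row sums extends it to the box and proves (iii). With $Q=\log^2w$ and
\eqref{eq:H}, it also shows that the sum $S$ of Lemma~\ref{lem:merge} is at most $\Lambda$ on all tiles of level at most
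$i$, up to a negligible probability.

\subsection{Replica Norms}
For $\alpha>0$, reconstruction errors can be larger than the signal measured by $T$. We therefore control inner
products instead of lengths. For a real random vector $a$ let $\tilde a$ be a conditionally independent copy given
$\cF_\lambda$. For even $Q$ put
\begin{align*}
 [a]_\lambda=\big(\E_\lambda\langle a,\tilde a\rangle^Q\big)^{1/2Q}=|\E_\lambda a^{\otimes Q}|^{1/Q}.
\end{align*}
For matrices we add this over the columns. It increases with $Q$, and
$|\E_\lambda a|\le[a]_\lambda\le(\E_\lambda|a|^Q)^{1/Q}$. By Jensen, $\|[a]_\lambda\|_{2Q}$ decreases with $\lambda$. If
$a,a'$ are independent given $\cF_\lambda$, then Cauchy--Schwarz for tensors gives
\begin{align}
 \big(\E_\lambda\langle a,a'\rangle^Q\big)^{1/Q}\le[a]_\lambda[a']_\lambda.\label{eq:cs}
\end{align}
This also implies the triangle inequality for $[\cdot]_\lambda$.

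Let $b=a_1+\dots+a_N$, with centred $a_k$ local to horizontally consecutive tiles of side $\ell$. For fixed $Q'\ge2$,
\begin{align}
 \|[b]_\ell\|_{Q'}\le\Lambda N^{1/2}\max\|[a_k]_\ell\|_{Q'},\qquad
 \|\E_{N\ell}b\|_2\le\Lambda N^{(1-\alpha)/2}\max\|[a_k]_\ell\|_2.\label{eq:band}
\end{align}
The second bound follows from \eqref{eq:hyper}. For the first, treat $\sum\E_\ell a_k$ by \eqref{eq:sum}. The remainders
$a_k^\circ=a_k-\E_\ell a_k$ with $k$ of one parity are conditionally independent and centred. The Marcinkiewicz--Zygmund
inequality in each copy, together with \eqref{eq:cs}, gives $[\sum a_k^\circ]_\ell^2\le C\sum[a_k]_\ell^2$.

For a square $P$ of side $L\ge\ell_0$ let $\va_P(G)$ be the matrix with rows
\begin{align*}
 L^{\alpha/2-1}\sum_{s:(s,r)\in P}\mu(s,r)\cos(\tfrac\pi4s+\vartheta)\,G(s,r),
\end{align*}
indexed by $r$. Here $\vartheta$ and $\mu$ are deterministic, $|\mu|\le1$, and $\mu$ has variation at most $1$ on each row
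of each tile of level $0$. All bounds below are uniform in these weights. On $P\times P'$ expand a smooth extension of
$|t-s|^{1+\alpha}$ in a Fourier series of period $4L$. This gives
\begin{align}
 T_{PP'}(G)=\sum_kc_k\,\va_P(G)^T\va_{P'}(G),\qquad\sum_k|c_k|\le Cd^{1+\alpha},\label{eq:sep}
\end{align}
where the weights in both factors depend on $k$.

Suppose $G,G'$ are centred and local on tiles of side $\ell$, and $L=N\ell$. Let $b_r$ and $b_r'$ be the sums of
$\va_B(G)$ and $\va_{B'}(G')$ over the $r$th tile row of $P$ and of $P'$. Then
$X=\va_P(G)^T\va_{P'}(G')=N^{\alpha-2}\sum_rb_r^Tb_r'$. The two factors are independent given $\cF_\ell$, and also given
$\cF_L$. So \eqref{eq:cs} and the vertical form of \eqref{eq:sum} give
\begin{align}
 \begin{split}
 |\E X|&\le N^{\alpha-1}\max_r\|\E_Lb_r\|_2\|\E_Lb_r'\|_2,\\
 \|X-\E X\|_Q&\le\Lambda N^{\alpha-3/2}\max_r\|[b_r]_\ell[b_r']_\ell\|_Q.
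 \end{split}\label{eq:bil}
\end{align}
The same computation applies to $\va_P(G)$ and its copy given $\cF_L$. Indeed, the covariance of the pair of fields still
has the vertical factor $\tilde D$, and $\|b_r^T\tilde b_r\|_Q\le\|[b_r]_\ell\|_{2Q}^2$. With \eqref{eq:band} and
$\alpha<1/2$ we obtain
\begin{align}
 \|[\va_P(G)]_L\|_{2Q}\le\Lambda\max_B\|[\va_B(G)]_\ell\|_{2Q}.\label{eq:up}
\end{align}

We now claim that on each tile $B$ of level $i$
\begin{align}
 \|[\va_B(G^i)]_{\ell_i}\|_{2Q}+\|[\va_B(G^{i-1})]_{\ell_i}\|_{2Q}&\lesssim1\quad\text{for every even }Q,\label{eq:apriori}\\
 \|[\va_B(G^i-G^{i-1})]_{\ell_i}\|_q&\lesssim\delta_i\quad\text{for }Q=q.\label{eq:incr}
\end{align}
For $i=0$ it suffices to bound the moments of $|\va_B|$. Summation by parts and \eqref{eq:var}, applied to $F$ and to the
posterior sample, give \eqref{eq:apriori}. They also show that the part of the tile outside $A^\circ$ contributes a
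negative power of $\ell_0$. On $A^\circ$, summation by parts and \eqref{eq:level0} give $O(\ell_0^{-c_0}\log\ell_0)$. The
exceptional event is handled by H\"older's inequality. This proves \eqref{eq:incr} if $c$ is small in terms of $q$.

For $i\ge1$, \eqref{eq:merge} writes $\Delta=\va_B(G^i-G^{i-1})$ as $\sum_\cR\va_B(1_\cR G^{i-1})c_\cR$. For copies given
$\cF_{\ell_i}$,
\begin{align*}
 |\Delta^T\tilde\Delta|\le CS\tilde S\,\Xi,\qquad
 \Xi=\max_{\cR,\cR'}|\va_B(1_\cR G^{i-1})^T\tilde\va_B(1_{\cR'}G^{i-1})|.
\end{align*}
Let $A_i(Q)$ be the supremum of the first norm in \eqref{eq:apriori} over tiles and weights. By \eqref{eq:cs} and
\eqref{eq:up}, $\|\Xi\|_Q\le\Lambda K_i^{6/Q}A_{i-1}(Q)^2$. Since $S,\tilde S\le\Lambda$ up to a negligible probability,
$A_i(Q)\le\Lambda K_i^{3/Q}A_{i-1}(Q)+1$. There are $O(\log\log w)$ levels, so $A_i(Q)\lesssim w^{3/Q}$. As $A_i(Q)$
increases with $Q$, this and \eqref{eq:up} prove \eqref{eq:apriori}. Consequently $\Xi$ is below any fixed power of $w$,
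up to a negligible probability. Conditional independence of $S$ and $\tilde S$ now gives
$\|[\Delta]_{\ell_i}\|_q\lesssim\|S\|_q+w^{-1}$, and \eqref{eq:incr} follows from \eqref{eq:H}.

By \eqref{eq:sep}, $\Delta_iT_{PP'}$ is a combination of terms $X$ in which one field is $G^i-G^{i-1}$ and the other is
$G^i$ or $G^{i-1}$. Insert \eqref{eq:band}, \eqref{eq:apriori} and \eqref{eq:incr} into \eqref{eq:bil}, with
$\ell=\ell_i$ and $Q=q$. The factor belonging to the second field is controlled in every moment, so we get
$|\E X|\lesssim\delta_i$ and $\|X-\E X\|_q\lesssim N^{-\beta}\delta_i$. This is (i). Finally, the sum in (ii) is a
combination of terms $\va_B(G^i)^Tb'_r$ with total coefficient $O((w/\ell_i)^{1+\alpha})$. By \eqref{eq:cs},
\eqref{eq:band} and \eqref{eq:apriori}, each term has $L^Q$ norm $\lesssim\sqrt N$. This is (ii). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{RDN13} O. Raz, N. Dudovich, and B. Nadler, ``Vectorial phase retrieval of 1-D signals,'' \emph{IEEE Trans.
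Signal Process.}, vol. 61, 2013.
\bibitem{JH16} K. Jaganathan and B. Hassibi, ``Reconstruction of signals from their autocorrelation and cross-correlation
vectors, with applications to phase retrieval and blind channel estimation,'' arXiv:1610.02620.
\bibitem{WJPH17} P. Walk, P. Jung, G. E. Pfander, and B. Hassibi, ``Blind deconvolution with additional autocorrelations
via convex programs,'' arXiv:1701.04890.
\bibitem{WH17} P. Walk and B. Hassibi, ``Stable blind deconvolution over the reals from additional autocorrelations,''
arXiv:1710.07879.
\bibitem{BS79} Y. M. Bruck and L. G. Sodin, ``On the ambiguity of the image reconstruction problem,'' \emph{Opt.
Commun.}, vol. 30, 1979.
\bibitem{Hay82} M. H. Hayes, ``The reconstruction of a multidimensional sequence from the phase or magnitude of its
Fourier transform,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 30, 1982.
\bibitem{IL87} D. Izraelevitz and J. S. Lim, ``A new direct algorithm for image reconstruction from Fourier transform
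magnitude,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol. 35, 1987.
\bibitem{LFB87} R. G. Lane, W. R. Fright, and R. H. T. Bates, ``Direct phase retrieval,'' \emph{IEEE Trans. Acoust.,
Speech, Signal Process.}, vol. 35, 1987.
\bibitem{Fie87} J. R. Fienup, ``Reconstruction of a complex-valued object from the modulus of its Fourier transform using
a support constraint,'' \emph{J. Opt. Soc. Am. A}, vol. 4, 1987.
\bibitem{BEGM20} A. Barnett, C. L. Epstein, L. Greengard, and J. Magland, ``Geometry of the phase retrieval problem,''
arXiv:1808.10747.
\bibitem{AMMSS18} E. Abbe, L. Massouli\'e, A. Montanari, A. Sly, and N. Srivastava, ``Group synchronization on grids,''
arXiv:1706.08561.
\bibitem{MW66} N. D. Mermin and H. Wagner, ``Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional
isotropic Heisenberg models,'' \emph{Phys. Rev. Lett.}, vol. 17, 1966.
\bibitem{KP76} H. Kunz and C.-E. Pfister, ``First order phase transition in the plane rotator ferromagnetic model in two
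dimensions,'' \emph{Commun. Math. Phys.}, vol. 46, 1976.
\bibitem{BGM04} D. C. Brydges, G. Guadagni, and P. K. Mitter, ``Finite range decomposition of Gaussian processes,''
\emph{J. Stat. Phys.}, vol. 115, 2004.
\bibitem{Nel73} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol. 12, 1973.
\bibitem{JSZ85} W. B. Johnson, G. Schechtman, and J. Zinn, ``Best constants in moment inequalities for linear
combinations of independent and exchangeable random variables,'' \emph{Ann. Probab.}, vol. 13, 1985.
\end{thebibliography}
\end{document}
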